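\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\diag}{diag}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\btr}{\beta^{\mathrm{tr}}}
\newcommand{\bte}{\beta^{\mathrm{te}}}
\newcommand{\bS}{{\boldsymbol{\Sigma}}}
\newcommand{\bth}{{\boldsymbol{\theta}}}
\newcommand{\bom}{{\boldsymbol{\omega}}}
\newcommand{\brho}{{\boldsymbol{\rho}}}
\newcommand{\wl}{\overline{\bom}}
\newcommand{\Ab}{{\mathbf{A}}}
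\newcommand{\Fb}{{\mathbf{F}}}
\newcommand{\Gb}{{\mathbf{G}}}
\newcommand{\Hb}{{\mathbf{H}}}
\newcommand{\Ib}{{\mathbf{I}}}
\newcommand{\Mb}{{\mathbf{M}}}
\newcommand{\Pb}{{\mathbf{P}}}
\newcommand{\Xb}{{\mathbf{X}}}
\newcommand{\eb}{{\mathbf{e}}}
\newcommand{\ub}{{\mathbf{u}}}
\newcommand{\vb}{{\mathbf{v}}}
\newcommand{\wb}{{\mathbf{w}}}
\newcommand{\xb}{{\mathbf{x}}}
\newcommand{\yb}{{\mathbf{y}}}
\newcommand{\zb}{{\mathbf{z}}}
\newcommand{\Din}{\mathcal{D}^{\mathrm{in}}}
\newcommand{\Dout}{\mathcal{D}^{\mathrm{out}}}

\title{A Short Proof of the Generalization Bound for\\ Overparameterized MAML Trained with SGD}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Huang, Liang and Huang bounded the excess risk of one-step Model-Agnostic Meta-Learning (MAML), trained by averaged SGD on linear regression tasks, in terms of the data spectrum and the task covariance. We prove their upper bound under the same assumptions, for the same stepsizes, and with constants at least four times smaller. The proof consists of one moment estimate for the stochastic gradient and one linear inequality for a single number, the average noise level along the trajectory. It needs no covariance recursion and no splitting into bias and variance processes. We also show that the companion lower bound is false as printed, and we prove a corrected version by the same method.
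\end{abstract}

\section{Introduction}
MAML~\cite{finn} uses past tasks to learn a starting point from which a few gradient steps solve a new task. In applications it is trained by stochastic gradient descent (SGD), often with many more parameters than tasks. Huang, Liang and Huang~\cite{hlh} analyzed this regime for linear regression tasks. Their main theorem bounds the excess risk by spectral quantities that can be small even when the dimension $d$ is much larger than the number $T$ of iterations.

Their proof adapts the operator method of~\cite{jain,zou}. The error is split into two random processes, and the second moments of each are controlled by inverting linear maps on matrices. This takes ten lemmas and a proposition. Lighter arguments have since been found for ordinary regression~\cite{meterez,zhao}, but they still follow the second moments of two processes through time. The bound itself has a much plainer form: the risk of gradient descent, plus a noise level times an effective dimension over $T$. This suggests a question:
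\begin{center}
\emph{Can the bound be proved by estimating that \textbf{one noise level} and nothing else?}
\end{center}
We show that it can.

\subsection{Our Contributions}
\begin{itemize}
\item We give a short proof of the upper bound~\cite[Theorem~1]{hlh} at full strength (Theorem~\ref{thm-upper}). After the routine identities of Appendix~\ref{app-prop}, the whole proof is Appendix~\ref{app-upper}, including the moment estimate specific to MAML. Its only tools are the inequalities of Jensen, Cauchy--Schwarz and Minkowski, and the orthogonality of martingale differences.
\item The lower bound~\cite[Theorem~2]{hlh} cannot be proved as printed. We make four changes to it, show by examples that none of them can simply be omitted, and prove the resulting statement with the original numerical constants (Theorem~\ref{thm-lower}).
\end{itemize}

\noindent\textbf{Notations.}
For a positive semidefinite (PSD) matrix $\Ab$, let $\|\ub\|_{\Ab}^2=\ub^\top\Ab\ub$. For a real random variable $Z$, let $\|Z\|_{L^p}=(\E|Z|^p)^{1/p}$. Sums over time start at $0$, and $x^+=\max\{x,0\}$. References to statements in~\cite{hlh} are to the arXiv version.

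\section{Related Work}
\paragraph{Overparameterized meta-learning.}
The model, the assumptions and the form of both bounds are from~\cite{hlh}. So is the idea of bounding the gradient noise by Cauchy--Schwarz, Assumption~\ref{ass-high} and sub-Gaussian moments. There it is applied separately to a fourth moment operator, for each sign of the adaptation rate, and to a noise covariance. We apply it once, after convexity has reduced the training set to a single sample. Chen, Lu and Chen~\cite{chen} study a related problem for minimum-norm solutions.

\paragraph{Averaged SGD for linear regression.}
Zou et al.~\cite{zou}, building on~\cite{jain}, proved the single-task bounds that~\cite{hlh} extends. Two later analyses are closest to ours. Meterez et al.~\cite{meterez} replace the operators by a recursion for the diagonal of the iterate covariance, written out for Gaussian inputs. They expand the covariances between different times and then treat a bias recursion and a variance recursion separately, the latter with the Sherman--Morrison formula. Zhao, Li and Gu~\cite{zhao} address the harder problem of sharp bounds for tail averaging and recover the full-averaging bounds as a special case. They also use two processes. They derive an exact identity for the averaged trajectory and absorb the feedback of the noise through a scalar coefficient, defined by convolving a spectral kernel with the averaging weights. Our identity~\eqref{eq-exact} and our absorption step have counterparts in their work. Our argument is shorter because, under full averaging, the unweighted time average of the noise satisfies a closed inequality by itself. No kernel or convolution estimate is then needed.

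\paragraph{Martingale representations of SGD.}
Writing the averaged iterate as a deterministic term plus a weighted sum of martingale differences goes back to Polyak and Juditsky~\cite{pj}. Closed scalar relations for the risk of SGD, obtained in the eigenbasis of the Hessian, appear in the last-iterate analysis of Varre, Pillaud-Vivien and Flammarion~\cite{varre} and in the Volterra equation of Paquette et al.~\cite{paquette}. Inequality~\eqref{eq-close} can be viewed as such a relation summed over time.

\section{Preliminary}
\subsection{Meta Learning Formulation}
A dataset $\mathcal D=(\Xb,\yb)$ with $n$ rows defines the loss $\ell(\bom;\mathcal D)=\frac1{2n}\|\Xb\bom-\yb\|^2$ on $\R^d$. A training task supplies a training set $\Din$ of size $n_1$ and a validation set $\Dout$ of size $n_2$.

\paragraph{Inner loop.}
Adaptation at rate $\beta$ is the map $\mathcal A(\bom,\beta;\mathcal D)=\bom-\beta\nabla\ell(\bom;\mathcal D)$. The rate is $\btr$ in training and $\bte$ in testing. Either may be negative.

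\paragraph{Outer loop.}
The stochastic gradient of a task is $\Gb(\bom)=\nabla_{\bom}\,\ell(\mathcal A(\bom,\btr;\Din);\Dout)$. Given independent copies $\Gb_0,\Gb_1,\dots$ of $\Gb$, a fixed $\bom_0$ and a stepsize $\alpha>0$, SGD computes
\[
\bom_{t+1}=\bom_t-\alpha\Gb_t(\bom_t),\qquad \wl_T=\frac1T\sum_{t<T}\bom_t .
\]

\paragraph{Meta excess risk.}
A test task supplies a dataset $\mathcal Z$ of size $m$ and one further sample $(\xb,y)$. We set
\[
\mathcal L(\bom)=\tfrac12\E\big(\ip{\xb}{\mathcal A(\bom,\bte;\mathcal Z)}-y\big)^2,\qquad
R(\wl_T,\bte)=\E\mathcal L(\wl_T)-\min_{\bom}\mathcal L(\bom).
\]

\subsection{Task and Data Distributions}
Each task has a random parameter $\bth$ with mean $\bth^*$ and covariance $\bS_\bth$. Its samples satisfy $y=\ip{\bth}{\xb}+z$ with $z\sim\mathcal N(0,\sigma^2)$. The parameter, the inputs and the noises are mutually independent. The inputs are identically distributed and centered, with covariance $\bS$ whose eigenvalues are $\lambda_1\ge\dots\ge\lambda_d>0$. The vector $\bS^{-1/2}\xb$ is $\sigma_x$-sub-Gaussian. We use this only in the form
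\begin{equation}\label{eq-subg}
\|\ip{\xb}{\ub}\|_{L^p}\le\sqrt p\,\sigma_x\|\ub\|_\bS\qquad(\ub\in\R^d,\ p=4,8);
\end{equation}
see Appendix~\ref{app-disc} for conventions. Throughout, $|\btr|,|\bte|<1/\lambda_1$.

Let $\Fb=\E[\xb\xb^\top\bS\xb\xb^\top]$. For a matrix $\Xb$ of $n$ inputs, put $\Pb_{n,\beta}=\Ib-\frac\beta n\Xb^\top\Xb$. Separating $\Pb_{n,\beta}$ into its mean and its fluctuation gives
\begin{equation}\label{eq-H}
\Hb_{n,\beta}:=\E[\Pb_{n,\beta}\bS\Pb_{n,\beta}]=(\Ib-\beta\bS)^2\bS+\frac{\beta^2}{n}(\Fb-\bS^3),
\end{equation}
where the last term is PSD. We abbreviate $\Pb=\Pb_{n_1,\btr}$, $\Hb=\Hb_{n_1,\btr}$ and $\Hb'=\Hb_{m,\bte}$, so that $\E\|\Pb\vb\|_\bS^2=\|\vb\|_\Hb^2$. The three assumptions of~\cite{hlh} are in force from now on.

\begin{assumption}[Fourth moments]\label{ass-four}
There are $b_1,c_1>0$ such that every PSD matrix $\Ab$ satisfies
\[
b_1\tr(\bS\Ab)\bS+\bS\Ab\bS\preceq\E[\xb\xb^\top\Ab\xb\xb^\top]\preceq c_1\tr(\bS\Ab)\bS .
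\]
\end{assumption}
\begin{assumption}[Commutativity]\label{ass-comm}
$\Fb\bS=\bS\Fb$.
\end{assumption}
\begin{assumption}[Higher moments]\label{ass-high}
There is $C=C(\btr,\bS)$ with $\E\|\Pb\vb\|_\bS^4\le C\|\vb\|_\Hb^4$ for all $\vb\in\R^d$.
\end{assumption}

By Assumption~\ref{ass-comm} and~\eqref{eq-H}, the matrices $\bS,\Hb,\Hb'$ have a common orthonormal eigenbasis $(\vb_i)$. We denote their eigenvalues on $\vb_i$ by $\lambda_i,h_i,h_i'$. All of these are positive by~\eqref{eq-H}.

\subsection{Reduction to a Quadratic Problem}
The following standard identities (cf.~\cite{gao,hlh}) are checked in Appendix~\ref{app-prop}.
\begin{proposition}\label{prop-quad}
We have $\E\Gb(\bom)=\Hb(\bom-\bth^*)$ and $R(\wl_T,\bte)=\frac12\E\|\wl_T-\bth^*\|_{\Hb'}^2$.
\end{proposition}

\section{Main Results}
\subsection{Performance Bounds}
With $\beta=\btr$, define
\begin{align*}
c&=c_1\big(1+8|\beta|\lambda_1\sqrt C\sigma_x^2+64\sqrt C\sigma_x^4\beta^2\tr(\bS^2)\big),\\
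f&=c\tr(\bS_\bth\bS)+4c_1\sigma^2\sigma_x^2\beta^2\sqrt C\tr(\bS^2)+\sigma^2/n_2,\\
g&=\sigma^2+b_1\tr(\bS_\bth\Hb)+\mathbf 1_{\beta\le0}\,\sigma^2\beta^2b_1\tr(\bS^2)/n_1 .
\end{align*}
The constants $c$ and $f$ are exactly those of~\cite{hlh}. For $g$, see Section~\ref{sec-corr}.

\begin{definition}[Effective meta weights~\cite{hlh}]
Let $\tau_i=\min\{T,1/(\alpha h_i)\}$ and
\[
\Xi_i=\frac{\alpha^2\tau_i^2h_ih_i'}{T}=
\begin{cases}h_i'/(Th_i),&h_i\ge\frac1{\alpha T},\\ T\alpha^2h_ih_i',&h_i<\frac1{\alpha T}.\end{cases}
\]
\end{definition}

The initialization enters through $\omega_i=\ip{\bom_0-\bth^*}{\vb_i}$ and the sums
\[
B=\frac1{\alpha^2T}\sum_i\Xi_i\frac{\omega_i^2}{h_i}=\frac1{T^2}\sum_i\tau_i^2h_i'\omega_i^2,\qquad
W_\bS=\frac1T\sum_i\tau_i\lambda_i\omega_i^2,\qquad
W_\Hb=\frac1T\sum_i\tau_ih_i\omega_i^2 .
\]

\begin{theorem}[Upper Bound]\label{thm-upper}
If $\alpha<1/(c\tr(\bS))$, then for every $T\ge1$,
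\[
R(\wl_T,\bte)\le\frac B2+\frac{f+cW_\bS}{2(1-\alpha c\tr(\bS))}\sum_i\Xi_i .
\]
\end{theorem}

\begin{remark}[Comparison]
In this notation, the bound of~\cite[Theorem~1]{hlh} is
\[
2B+\frac{2(f+2cW_\bS)}{1-\alpha c\tr(\bS)}\sum_i\Xi_i ,
\]
with $V_1=f$ and $V_2=2cW_\bS$. This is at least four times the bound above. Taking $\btr=\bte=0$, $n_2=1$ and $\bS_\bth=\mathbf 0$ also gives the bound of~\cite[Theorem~2.1]{zou} for the present data model.
\end{remark}

\begin{remark}[Idea of the proof]
Along $\vb_i$, the error is a sum of orthogonal inputs, namely the initial error and the gradient noises. Each is remembered for about $\tau_i$ steps. Summing over time and then squaring therefore costs a factor $\tau_i^2$, and this bounds the risk in terms of the average noise level $s$. Squaring and then summing costs a factor $\tau_i$, and this gives $s\le f+cW_\bS+\alpha c\tr(\bS)s$.
\end{remark}

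\begin{theorem}[Lower Bound]\label{thm-lower}
Suppose that $\alpha<1/(c\tr(\bS))$, $T>10$, and
\begin{equation}\label{eq-n1}
n_1\ge\frac{3c_1(\btr)^2\tr(\bS^2)}{(1-(\btr)^+\lambda_1)^2}.
\end{equation}
Then
\[
R(\wl_T,\bte)\ge\frac B{100}+\frac1{n_2}\Big(\frac g{100}+\frac{b_1W_\Hb}{1000}\Big)\sum_i\Xi_i .
\]
\end{theorem}

\subsection{On the Form of the Lower Bound}\label{sec-corr}
The statement printed as~\cite[Theorem~2]{hlh} differs from Theorem~\ref{thm-lower} in four ways:
\begin{enumerate}
\item[(i)] its second term has an extra factor $(1-\alpha c\tr(\bS))^{-1}$;
\item[(ii)] the last term of its $g$ lacks the factor $\sigma^2$;
\item[(iii)] it has $W_\bS$ in place of $W_\Hb$;
\item[(iv)] it asks only that $n_1$ be large enough to make every $h_i$ positive.
\end{enumerate}
Each of these alone makes the inequality false, as we show in Appendix~\ref{app-disc}. The corrections do not change the order of the bound in the intended regime, where $\sigma>0$ is fixed and $n_1$ is large. Indeed, the factor in (i) is at most $2$ when $\alpha\le1/(2c\tr(\bS))$. Also $W_\Hb\ge(1-(\btr)^+\lambda_1)^2W_\bS$ by~\eqref{eq-H}, and~\eqref{eq-n1} has no explicit dependence on $d$ or $T$.

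\section{Conclusions}
The upper bound for MAML follows from two properties of its stochastic gradient. The mean is $\Hb$ times the error, and the second moment is at most $\Hb$ times an affine function of the squared error. Given these, it is enough to solve one linear inequality. A reverse estimate for the variance of the gradient gives the corrected lower bound. We have not addressed the gap between the noise constants $f$ and $g/n_2$.

\newpage
\appendix
\begin{center}{\LARGE\sffamily Appendix}\end{center}

\section{Proof of Proposition~\ref{prop-quad}}\label{app-prop}
After adaptation on $n$ samples with inputs $\Xb$ and noises $\zb$, the error is
\begin{equation}\label{eq-w}
\wb:=\mathcal A(\bom,\beta;\mathcal D)-\bth=\Pb_{n,\beta}(\bom-\bth)+\tfrac\beta n\Xb^\top\zb .
\end{equation}
This is $\Pb_{n,\beta}(\bom-\bth^*)$ plus a term that does not depend on $\bom$ and has mean zero given $\Xb$. For a test task it follows that
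\[
2\mathcal L(\bom)=\E\|\wb\|_\bS^2+\sigma^2=\|\bom-\bth^*\|_{\Hb'}^2+\text{const},
\]
which gives the formula for $R$. For a training task with validation inputs $\xb_j'$ and noises $z_j'$, the chain rule gives
\begin{equation}\label{eq-G}
\ip{\vb}{\Gb(\bom)}=\frac1{n_2}\sum_{j=1}^{n_2}\ip{\Pb\vb}{\xb_j'}\ip{\xb_j'}{\wb}-\frac1{n_2}\sum_{j=1}^{n_2}\ip{\Pb\vb}{\xb_j'}z_j' .
\end{equation}
Hence $\E\Gb(\bom)=\E[\Pb\bS\wb]=\Hb(\bom-\bth^*)$.\qed

\section{Analysis for Upper Bound (Theorem~\ref{thm-upper})}\label{app-upper}
\subsection{Bounding the Gradient Noise}
\begin{lemma}\label{lem-up}
For all $\bom,\vb\in\R^d$, we have $\E\ip{\vb}{\Gb(\bom)}^2\le\big(f+c\|\bom-\bth^*\|_\bS^2\big)\|\vb\|_\Hb^2$.
\end{lemma}
\begin{proof}
Write $\beta=\btr$ and $\ub=\bom-\bth$. Given $\bth$ and $\Din$, the two averages in~\eqref{eq-G} are orthogonal. Jensen's inequality and Assumption~\ref{ass-four} with $\Ab=\wb\wb^\top$ bound the first, and the second moment of the other is $\sigma^2\|\Pb\vb\|_\bS^2/n_2$. Thus
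\begin{equation}\label{eq-val}
\E\ip{\vb}{\Gb(\bom)}^2\le c_1\E\big[\|\Pb\vb\|_\bS^2\|\wb\|_\bS^2\big]+\frac{\sigma^2}{n_2}\|\vb\|_\Hb^2 .
\end{equation}
Now fix $\bth$. The vector $\Pb\ub$ is the average of $\ub-\beta\ip{\xb_j}{\ub}\xb_j$ over the training inputs $\xb_j$. So~\eqref{eq-w} and convexity give
\begin{equation}\label{eq-wcond}
\E_\zb\|\wb\|_\bS^2=\|\Pb\ub\|_\bS^2+\frac{\beta^2\sigma^2}{n_1^2}\sum_j\|\xb_j\|_\bS^2
\le\|\ub\|_\bS^2+\frac1{n_1}\sum_jD(\xb_j),
\end{equation}
where
\[
D(\xb)=-2\beta\ip{\xb}{\ub}\ip{\xb}{\bS\ub}+\beta^2\ip{\xb}{\ub}^2\|\xb\|_\bS^2+\beta^2\sigma^2\|\xb\|_\bS^2 .
\]
By~\eqref{eq-subg} and Minkowski's inequality, $\|\xb\|_\bS^2=\sum_i\lambda_i\ip{\xb}{\vb_i}^2$ has $L^p$ norm at most $2p\sigma_x^2\tr(\bS^2)$ for $p=2,4$. Using $\|YZ\|_{L^2}\le\|Y\|_{L^4}\|Z\|_{L^4}$, \eqref{eq-subg} and $\|\bS\ub\|_\bS\le\lambda_1\|\ub\|_\bS$, we get term by term
\[
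\|D(\xb)\|_{L^2}\le8|\beta|\lambda_1\sigma_x^2\|\ub\|_\bS^2+64\beta^2\sigma_x^4\tr(\bS^2)\|\ub\|_\bS^2+4\beta^2\sigma^2\sigma_x^2\tr(\bS^2).
\]
Multiply~\eqref{eq-wcond} by $c_1\|\Pb\vb\|_\bS^2$ and apply Cauchy--Schwarz and Assumption~\ref{ass-high}:
\begin{align*}
c_1\E\big[\|\Pb\vb\|_\bS^2\|\wb\|_\bS^2\,\big|\,\bth\big]
&\le c_1\big(\|\ub\|_\bS^2+\sqrt C\,\|D(\xb)\|_{L^2}\big)\|\vb\|_\Hb^2\\
&\le\big(c\|\ub\|_\bS^2+4c_1\sigma^2\sigma_x^2\beta^2\sqrt C\tr(\bS^2)\big)\|\vb\|_\Hb^2 .
\end{align*}
Insert this in~\eqref{eq-val} and use $\E\|\ub\|_\bS^2=\|\bom-\bth^*\|_\bS^2+\tr(\bS_\bth\bS)$.
\end{proof}

Neither $\Hb$ nor $c$ depends on $\sigma$ or on the law of $\bth$. We may therefore apply the lemma with $\sigma=0$, $\bth\equiv\bth^*$ and $\bom-\bth^*=\vb=\vb_i$. By Proposition~\ref{prop-quad} and Jensen's inequality, this gives $h_i^2\le c\lambda_ih_i$. Under the stepsize condition it follows that
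\begin{equation}\label{eq-a}
a_i:=1-\alpha h_i\in(0,1),\qquad p_i(k):=\sum_{t<k}a_i^t\le\tau_i\quad(0\le k\le T).
\end{equation}

\subsection{Proof of Theorem~\ref{thm-upper}}
Let $\brho_t=\bom_t-\bth^*$, $\rho_{t,i}=\ip{\brho_t}{\vb_i}$ and $\zeta_{t,i}=\ip{\Hb\brho_t-\Gb_t(\bom_t)}{\vb_i}$. These are square integrable, by Lemma~\ref{lem-up} and induction on $t$. The SGD update reads $\rho_{t+1,i}=a_i\rho_{t,i}+\alpha\zeta_{t,i}$, so
\begin{equation}\label{eq-unroll}
\rho_{t,i}=a_i^t\omega_i+\alpha\sum_{k<t}a_i^{t-1-k}\zeta_{k,i}.
\end{equation}
By Proposition~\ref{prop-quad}, $\zeta_{0,i},\zeta_{1,i},\dots$ are martingale differences. In particular they are centered and orthogonal. A variance is at most a second moment, so Lemma~\ref{lem-up}, applied given the past, yields
\[
\sum_{k<T}\E\zeta_{k,i}^2\le Th_is,\qquad\text{where}\quad s:=f+\frac cT\sum_{t<T}\E\|\brho_t\|_\bS^2<\infty .
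\]
We use~\eqref{eq-unroll} twice. Summing over $t$ and then squaring gives, by~\eqref{eq-a},
\begin{equation}\label{eq-exact}
\E\Big(\sum_{t<T}\rho_{t,i}\Big)^2=p_i(T)^2\omega_i^2+\alpha^2\sum_{k<T}p_i(T-1-k)^2\,\E\zeta_{k,i}^2
\le\tau_i^2\big(\omega_i^2+\alpha^2Th_is\big).
\end{equation}
Squaring and then summing gives, since $\sum_{t<T}a_i^{2t}\le\tau_i$,
\begin{equation}\label{eq-energy}
\sum_{t<T}\E\rho_{t,i}^2\le\tau_i\big(\omega_i^2+\alpha^2Th_is\big).
\end{equation}
Multiply~\eqref{eq-exact} by $h_i'/(2T^2)$ and sum over $i$. By Proposition~\ref{prop-quad},
\[
R(\wl_T,\bte)\le\frac B2+\frac s2\sum_i\Xi_i .
\]
Multiply~\eqref{eq-energy} by $c\lambda_i/T$ and sum over $i$. Since $\alpha\tau_ih_i\le1$,
\begin{equation}\label{eq-close}
s\le f+cW_\bS+\alpha c\tr(\bS)\,s .
\end{equation}
Solving for $s$ proves the theorem.\qed

\section{Analysis for Lower Bound (Theorem~\ref{thm-lower})}
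\subsection{Bounding the Gradient Noise from Below}
\begin{lemma}\label{lem-low}
If~\eqref{eq-n1} holds, then $\Var\ip{\vb}{\Gb(\bom)}\ge\frac1{4n_2}\big(g+b_1\|\bom-\bth^*\|_\Hb^2\big)\|\vb\|_\Hb^2$ for all $\bom,\vb\in\R^d$.
\end{lemma}
\begin{proof}
Write $\beta=\btr$, $\ub=\bom-\bth$, $U=\|\Pb\ub\|_\bS$ and $V=\|\Pb\vb\|_\bS$. The variance of~\eqref{eq-G} is at least its expected conditional variance given $\bth$ and $\Din$. The lower bound in Assumption~\ref{ass-four} with $\Ab=\wb\wb^\top$, followed by the equality in~\eqref{eq-wcond}, gives
\begin{equation}\label{eq-varlow}
n_2\Var\ip{\vb}{\Gb(\bom)}\ge\E\big[V^2(\sigma^2+b_1\|\wb\|_\bS^2)\big]\ge\sigma^2\|\vb\|_\Hb^2+b_1\E[U^2V^2].
\end{equation}
Fix $\bth$ and let $\overline\Pb=\E\Pb=\Ib-\beta\bS$. Assumption~\ref{ass-four} gives $\Fb\preceq c_1\tr(\bS^2)\bS$. With~\eqref{eq-n1} and Jensen's inequality, we obtain
\[
\Var U\le\E\|(\Pb-\overline\Pb)\ub\|_\bS^2\le\frac{\beta^2}{n_1}\ub^\top\Fb\ub
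\le\frac{(1-\beta^+\lambda_1)^2}{3}\|\ub\|_\bS^2\le\frac13\|\overline\Pb\ub\|_\bS^2\le\frac13(\E U)^2 .
\]
Since $\E U^2=\|\ub\|_\Hb^2$, this means $\Var U\le\frac14\|\ub\|_\Hb^2$ and $(\E U)^2\ge\frac34\|\ub\|_\Hb^2$. The same holds for $V$ and $\vb$. Therefore
\[
\|UV\|_{L^2}\ge\E[UV]\ge\E U\,\E V-\sqrt{\Var U\,\Var V}\ge\tfrac12\|\ub\|_\Hb\|\vb\|_\Hb .
\]
Square this and average over $\bth$. The right side of~\eqref{eq-varlow} is then at least
\[
\tfrac14\big(4\sigma^2+b_1\tr(\bS_\bth\Hb)+b_1\|\bom-\bth^*\|_\Hb^2\big)\|\vb\|_\Hb^2 .
\]
Finally, $b_1\le c_1$ and~\eqref{eq-n1} show that the last term of $g$ is at most $\sigma^2/3$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm-lower}}
We bound the identity in~\eqref{eq-exact} from below. By~\eqref{eq-unroll}, $\E\rho_{k,j}^2\ge a_j^{2k}\omega_j^2$. So Lemma~\ref{lem-low} gives
\[
\E\zeta_{k,i}^2\ge\frac{h_ir_k}{4n_2},\qquad r_k:=g+b_1\sum_jh_ja_j^{2k}\omega_j^2 .
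\]
Next, $p_i(T)\ge(1-e^{-\alpha h_iT})/(\alpha h_i)\ge(1-e^{-1})\tau_i\ge\frac35\tau_i$. Since $a_i^t$ decreases in $t$, we also have $p_i(k)\ge\frac kTp_i(T)$ for $k\le T$, and $\sum_{k<T}a_i^{2k}\ge\frac12p_i(T)$. As $\sum_{k<T}k^2\ge T^3/4$ for $T>10$, it follows that
\[
\sum_{k<T}p_i(k)^2\ge\frac9{100}T\tau_i^2,\qquad\frac1T\sum_{k<T}r_k\ge g+\frac3{10}b_1W_\Hb .
\]
Both $p_i(T-1-k)^2$ and $r_k$ are nonincreasing in $k$. By Chebyshev's sum inequality, $\sum_{k<T}p_i(T-1-k)^2r_k$ is at least the product of the two left sides above. Multiplying the identity in~\eqref{eq-exact} by $h_i'/(2T^2)$ and summing over $i$, we conclude that
\[
R(\wl_T,\bte)\ge\frac9{50}B+\frac9{800\,n_2}\Big(g+\frac3{10}b_1W_\Hb\Big)\sum_i\Xi_i .
\]
This implies the theorem.\qed

\section{Discussions on Assumptions and Corrections}\label{app-disc}
\paragraph{Conventions.}
Inequality~\eqref{eq-subg} is part of the moment definition of a $\sigma_x$-sub-Gaussian vector. It also holds if each unit projection $Z$ of $\bS^{-1/2}\xb$ satisfies $\E e^{tZ}\le e^{\sigma_x^2t^2/2}$ for all $t$, or $\E e^{Z^2/\sigma_x^2}\le2$. In both cases $\mathbb P(|Z|>t)\le2e^{-t^2/(2\sigma_x^2)}$. Integrating gives $\E Z^4\le16\sigma_x^4$ and $\E Z^8\le768\sigma_x^8\le8^4\sigma_x^8$.

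Assumption~\ref{ass-high} is Assumption~3 of~\cite{hlh} at $(n,\beta)=(n_1,\btr)$, where that paper uses it, after the change of variable $\vb\mapsto\Hb^{1/2}\vb$. The task covariance is written there as $\E[\bth\bth^\top]$ but used as the centered covariance. The uncentered matrix only increases $f$, so Theorem~\ref{thm-upper} holds under either reading.

\medskip
We now show that Theorem~\ref{thm-lower} becomes false if any one of the items (i)--(iv) of Section~\ref{sec-corr} is restored. In each example $T>10$ is fixed. The examples with $\sigma=0$ persist for small $\sigma>0$ by continuity.

\paragraph{(i) The stepsize factor.}
Fix any instance with $\sigma>0$ that satisfies~\eqref{eq-n1}, and let $\alpha\uparrow1/(c\tr(\bS))$. The risk is a polynomial in $\alpha$, so it stays bounded. But $g\sum_i\Xi_i/(1-\alpha c\tr(\bS))$ tends to infinity.

\paragraph{(ii) The factor $\sigma^2$.}
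Take $\sigma=0$, $\bth\equiv\bth^*=\bom_0$ and $\btr<0$. The iterates never move, so $R=0$. Without the factor $\sigma^2$, the last term of $g$ is positive.

\paragraph{(iii) The sum $W_\bS$.}
Take Gaussian inputs with $\bS=\diag(1,\frac12)$. Let $\sigma=0$, $\bth\equiv\bth^*$, $\bom_0-\bth^*=\eb_1$, $\btr=\bte=\beta\in(0,1)$ and $m=n_1$. For each $\beta$, both~\eqref{eq-n1} and Assumption~\ref{ass-high} with $C=2$ hold once $n_1$ is large. Hence one small $\alpha$ is admissible throughout. Let $n_1\to\infty$ and then $\beta\uparrow1$, so that $\Pb\to\diag(0,\frac12)$ in $L^4$. The risk is a polynomial in the moments of $\Pb$ of order at most four. In the limit the iterates never move and $h_1'=0$, so $R\to0$. However, $W_\bS\to1$ and $h_2,h_2'\to\frac18$, so $W_\bS\,\Xi_2$ has a positive limit.

\paragraph{(iv) The size of $n_1$.}
Take $d=2$, $n_1=n_2=1$, $\btr=1$, $\sigma=0$ and $\bom_0=\bth^*$. Let $\bth-\bth^*$ be uniform on $\{\pm\eb_1\}$. Draw $\xb$ uniformly from $\{\pm\eb_1\}$, $\{\pm\eb_2\}$ or $\{\pm1\}^2$, choosing these sets with probabilities $\frac23-\epsilon$, $\frac13$ and $\epsilon$. Then $\bS=\diag(\frac23,\frac13+\epsilon)$ and $\Fb$ is diagonal. As $\epsilon\to0$, the $h_i$ stay bounded away from zero by~\eqref{eq-H}, and $c_1,\sigma_x,C,\alpha$ can be held fixed.

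For symmetric $\Mb$, the form $\xb^\top\Mb\xb$ takes the values $M_{11}$, $M_{22}$ and $M_{11}+M_{22}\pm2M_{12}$, each with probability at least $\epsilon/2$. These values all coincide only if $\Mb=\mathbf 0$. The variance of the form is therefore at least an absolute constant times $\epsilon\tr(\Mb^2)$. Taking $\Mb=\ub\vb^\top+\vb\ub^\top$ shows that Assumption~\ref{ass-four} holds with $b_1$ a constant multiple of $\epsilon$.

The gradient is $(\Pb\xb')(\Pb\xb')^\top(\bom-\bth)$, where $\Pb=\Ib-\xb\xb^\top$. If $\xb$ lies on an axis, then $\Pb$ projects onto the other axis. Otherwise $\Pb$ swaps the two axes. So $(\Pb\xb')(\Pb\xb')^\top$ is diagonal unless both $\xb$ and $\xb'$ lie in $\{\pm1\}^2$. It follows that the second coordinate of $\wl_T-\bth^*$ vanishes outside an event of probability at most $T\epsilon^2$. The iterates are bounded uniformly in $\epsilon$.

Now let $m\to\infty$ and $\bte\uparrow\frac32$. Then $h_1'\to0$, while $h_2'$ stays bounded away from zero. The limiting risk is $O(\epsilon^2)$, whereas $g\,\Xi_2=b_1h_1\Xi_2$ is of order $\epsilon$. Some condition on $n_1$ is thus necessary, although we do not claim that~\eqref{eq-n1} is the weakest one.

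\end{document}
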